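\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=72pt]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\cS}{\mathcal{S}}
\newcommand*{\bE}{\mathbb{E}}
\newcommand*{\bP}{\mathbb{P}}
\newcommand*{\bR}{\mathbb{R}}
\newcommand*{\rd}{\mathrm{d}}
\newcommand*{\defeq}{\coloneqq}
\newcommand*{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand*{\norm}[1]{\lVert #1 \rVert}
\newcommand*{\capmass}[1]{\nu_{C}\bigl(B_{\cS}(#1,\theta)\bigr)}
\renewcommand*{\leq}{\leqslant}
\renewcommand*{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{\sffamily Theorem}[section]
\newtheorem{lemma}[theorem]{\sffamily Lemma}
\newtheorem{corollary}[theorem]{\sffamily Corollary}
\theoremstyle{definition}
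\newtheorem{definition}[theorem]{\sffamily Definition}
\newtheorem{remark}[theorem]{\sffamily Remark}
\numberwithin{equation}{section}

\title{An elementary derivation of the Onsager--Machlup functional of the infinite-dimensional angular central Gaussian distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}\small
\noindent\textbf{\textsf{Abstract.}}
Normalising a centred Gaussian vector to unit length produces an angular central Gaussian measure.
For a non-degenerate Gaussian vector in an infinite-dimensional separable Hilbert space, Lambley, Sullivan, and Taylor proved that this measure has an Onsager--Machlup functional equal to zero at the leading unit eigenvectors of the covariance and to $+\infty$ at every other point of the sphere.
We give a short proof of their theorem by diagonalising a quadratic form on $\bR^{d}$ and using polar coordinates in the plane.
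It does not need Gaussian conditioning in Hilbert space, Anderson's inequality, the Cameron--Martin formula, or log-concavity.
It also gives an explicit bound on the relevant ratios of cap masses, valid at every radius below $\pi/2$.

\smallskip\noindent\textbf{\textsf{Keywords.}}
Angular central Gaussian measure $\bullet$ Craig's formula $\bullet$ Gaussian quadratic forms $\bullet$ Onsager--Machlup functional

\smallskip\noindent\textbf{\textsf{2020 Mathematics Subject Classification.}}
28C20 $\bullet$ 60B11 $\bullet$ 60E15
\end{abstract}

\section{Introduction}

An Onsager--Machlup (OM) functional ranks the points of a metric space by the mass that a probability measure gives to small balls around them.
Minimising it is a standard way to define most likely points, and hence maximum a posteriori (MAP) estimators, when there is no density to maximise \citep{DuerrBach1978,Dashti2013,Ayanbayev2022}.

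\citet[Theorem~3.1]{LST2026} recently found the OM functional of a non-degenerate angular central Gaussian (ACG) measure on the unit sphere of an infinite-dimensional separable Hilbert space:
it is constant on the leading eigenvectors of the covariance and infinite at all other points.
Their proof, the only earlier one known to us, has two parts.
The first bounds the mass of a spherical cap using the Gaussian conditioning formula, Anderson's inequality, and eigenvalue interlacing.
The second splits the resulting integral and appeals to the rapid variation of Gaussian small-ball probabilities, which is deduced from the Cameron--Martin formula, a packing argument, and log-concavity.

This article proves the same theorem, under the same hypotheses, with a short calculation in place of each part.
A pair of antipodal caps is the set on which a certain quadratic form is negative, so lower bounds for the eigenvalues of that form give an upper bound for the mass of the cap.
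Polar coordinates then turn this upper bound into an average of explicit products, which can be compared factor by factor.
Interlacing, a one-line dimension count here, is the only tool that we keep from the list above.

Section~\ref{sec:notation} fixes the definitions.
Section~\ref{sec:main} contains the theorem and its complete proof.
Section~\ref{sec:discussion} uses the explicit bound from the proof to shorten the identification of MAP estimators for continuous potentials that are bounded below, and Section~\ref{sec:future} mentions two questions that we leave open.

\section{Notation and background}
\label{sec:notation}

\subsection{General notation}

We work in an infinite-dimensional separable real Hilbert space $\cH$.
Distance on its unit sphere $\cS$ is the angle $d_{\cS}(u,v) \defeq \arccos \ip{u}{v}$, and $B_{\cS}(v,\theta)$ is the open ball, or \emph{cap}, of centre $v$ and radius $\theta$ in this metric.
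The symbols $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ serve for both $\cH$ and $\bR^{d}$.

\subsection{Gaussian measures}

Let $C$ be a self-adjoint, positive-definite, trace-class operator on $\cH$.
List its eigenvalues with multiplicity as $\lambda_{1} \geq \lambda_{2} \geq \dots > 0$, and choose a corresponding orthonormal eigenbasis $(\psi_{n})_{n \geq 1}$.
Throughout, $\xi_{0}, \xi_{1}, \xi_{2}, \dots$ are independent standard normal random variables.
The sum $\sum_{n \geq 1} \lambda_{n} \xi_{n}^{2}$ has finite mean, so the vectors
\begin{equation}
	\label{eq:KL}
	x_{d} \defeq \sum_{n=1}^{d} \sqrt{\lambda_{n}} \, \xi_{n} \psi_{n}
\end{equation}
converge almost surely in $\cH$ as $d \to \infty$.
Their limit $x$ is a centred Gaussian vector with covariance $C$, whichever eigenbasis was chosen.
For $v \in \cS$, the variance of $\ip{x}{v}$ is
\[
	\sigma_{v}^{2} \defeq \ip{Cv}{v} = \sum_{n \geq 1} \lambda_{n} \ip{v}{\psi_{n}}^{2} \in (0, \lambda_{1}] .
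\]
It equals $\lambda_{1}$ exactly when $v$ lies in the finite-dimensional eigenspace $L \defeq \ker(C - \lambda_{1} I)$.

\subsection{Onsager--Machlup functionals}

\begin{definition}
	\label{def:OM}
	Let $\mu$ be a Borel probability measure on a separable metric space $X$, with open balls $B(u,r)$.
	We call $I_{\mu} \colon X \to \bR \cup \{+\infty\}$ an \emph{exhaustive OM functional} for $\mu$ if $E \defeq \{ I_{\mu} < +\infty \}$ is a non-empty subset of the support of $\mu$ and, with $\exp(-\infty) \defeq 0$,
	\[
		\lim_{r \to 0} \frac{\mu(B(u,r))}{\mu(B(v,r))} = \exp \bigl( I_{\mu}(v) - I_{\mu}(u) \bigr)
		\quad \text{for all $u \in X$ and $v \in E$.}
	\]
\end{definition}

This is Definition~2.1 of \citet{LST2026}, with its two limits written as one.

\subsection{Angular central Gaussian measures}

\begin{definition}
	The \emph{ACG measure} $\nu_{C}$ is the law on $\cS$ of $x / \norm{x}$, where $x$ is a centred Gaussian vector with covariance $C \neq 0$.
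	It is \emph{non-degenerate} if $C$ is positive definite, as we assume throughout.
\end{definition}

Defining non-degeneracy by full support would admit no further measures:
if $Cu = 0$ for some $u \in \cS$, then $\ip{x}{u} = 0$ almost surely, and the open hemisphere about $u$ is a null set.
See \citet{Tyler1987} for ACG measures in directional statistics, and \citet{Lie2023} for their use as priors in high and infinite dimension.

\section{Main result}
\label{sec:main}

\begin{theorem}
	\label{thm:main}
	Suppose that $\cH$ is separable and infinite-dimensional and that $\nu_{C}$ is non-degenerate.
	Then
	\begin{equation}
		\label{eq:OM}
		I_{\nu_{C}}(v) \defeq
		\begin{cases}
			0, & \text{if $v \in \cS \cap L$,} \\
			+\infty, & \text{if $v \in \cS \setminus L$,}
		\end{cases}
	\end{equation}
	is an exhaustive OM functional for $\nu_{C}$.
	Moreover, for all $v \in \cS$ and $0 < \theta < \frac{\pi}{2}$,
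	\begin{equation}
		\label{eq:bound}
		\frac{\capmass{v}}{\capmass{\psi_{1}}}
		\leq \prod_{n \geq 2} \left( \frac{\tan^{2} \theta + \lambda_{n} / \lambda_{1}}{\tan^{2} \theta + \lambda_{n} / \sigma_{v}^{2}} \right)^{1/2} .
	\end{equation}
\end{theorem}

\begin{remark}
	The first assertion is Theorem~3.1 of \citet{LST2026}.
	The estimate \eqref{eq:bound} does not appear there.
	Since its right-hand side increases with $\sigma_{v}$, it also yields the uniform convergence in their equation~(3.11).
\end{remark}

\subsection{Finite-dimensional calculations}

We begin with the truncations \eqref{eq:KL}.
The next inequality has no constant depending on $d$, so it will survive the limit $d \to \infty$.

\begin{lemma}
	\label{lem:quadratic}
	For all $d \geq 2$, $v \in \cS$, and $t > 0$,
	\[
		\bP \bigl[ \norm{x_{d}}^{2} < (1+t) \ip{x_{d}}{v}^{2} \bigr]
		\leq \bP \Biggl[ \sum_{n=2}^{d} \lambda_{n} \xi_{n}^{2} < t \sigma_{v}^{2} \xi_{1}^{2} \Biggr] .
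	\]
\end{lemma}

\begin{proof}
	Let $w \in \bR^{d}$ have entries $w_{n} \defeq \sqrt{\lambda_{n}} \ip{v}{\psi_{n}}$, so that $\norm{w}^{2} \leq \sigma_{v}^{2}$.
	The event on the left is $\{ Q(\xi_{1}, \dots, \xi_{d}) < 0 \}$, where
	\[
		Q(z) \defeq \sum_{n=1}^{d} \lambda_{n} z_{n}^{2} - (1+t) \ip{w}{z}^{2} , \qquad z \in \bR^{d} .
	\]
	We claim that the eigenvalues $\alpha_{1} \geq \dots \geq \alpha_{d}$ of this quadratic form satisfy
	\begin{equation}
		\label{eq:eigenvalues}
		\alpha_{n} \geq \lambda_{n+1} \quad \text{for $n < d$,} \qquad \alpha_{d} \geq - t \sigma_{v}^{2} .
	\end{equation}
	The vectors that are supported on the first $n+1$ coordinates and orthogonal to $w$ form a subspace of dimension at least $n$, on which $Q(z) \geq \lambda_{n+1} \norm{z}^{2}$.
	The min-max principle for symmetric matrices thus gives the first inequality.
	For the second, $\norm{v} = 1$ and the Cauchy--Schwarz inequality give $\ip{w}{z}^{2} \leq \sum_{n=1}^{d} \lambda_{n} z_{n}^{2}$, whence
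	\[
		Q(z) \geq - t \ip{w}{z}^{2} \geq - t \sigma_{v}^{2} \norm{z}^{2} \quad \text{for all $z \in \bR^{d}$.}
	\]

	Since the standard normal law on $\bR^{d}$ is orthogonally invariant, $Q(\xi_{1}, \dots, \xi_{d})$ has the same distribution as $\sum_{n=1}^{d} \alpha_{n} \xi_{n}^{2}$.
	By \eqref{eq:eigenvalues}, this sum is at least $\sum_{n=1}^{d-1} \lambda_{n+1} \xi_{n}^{2} - t \sigma_{v}^{2} \xi_{d}^{2}$.
	Relabelling $\xi_{1}, \dots, \xi_{d}$ cyclically finishes the proof.
\end{proof}

\begin{remark}
	Reducing a ratio of Gaussian quadratic forms to a single indefinite form, and diagonalising it, is a standard device in statistics;
	see \citet{Imhof1961} and \citet[Section~2.1]{ButlerPaolella2008}.
	The first inequality in \eqref{eq:eigenvalues} is classical rank-one interlacing \citep[Section~4.3]{HornJohnson2013}.
	Its use in this problem is due to \citet[Lemma~3.8]{LST2026}, who apply it to a conditional covariance.
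	Applying it to $Q$ instead means that no conditional mean arises, and this is why Anderson's inequality is not needed.
\end{remark}

\subsection{Proof of \texorpdfstring{Theorem~\ref{thm:main}}{Theorem 3.1}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
	Let $0 < \theta < \frac{\pi}{2}$ and $t \defeq \tan^{2} \theta$.
	The point $x / \norm{x}$ lies in $B_{\cS}(v,\theta)$ exactly when $\ip{x}{v} > \norm{x} \cos \theta$.
	As $x$ and $-x$ have the same law and $\cos^{-2} \theta = 1 + t$,
	\begin{equation}
		\label{eq:cap}
		2 \capmass{v} = \bP \bigl[ \norm{x}^{2} < (1+t) \ip{x}{v}^{2} \bigr] .
	\end{equation}
	We compare this probability with
	\begin{equation}
		\label{eq:G}
		G(a) \defeq \bP \bigl[ W < a \xi_{1}^{2} \bigr] , \quad \text{where $a > 0$ and } W \defeq \sum_{n \geq 2} \lambda_{n} \xi_{n}^{2} .
	\end{equation}
	The variable $W$ is almost surely finite and independent of $\xi_{1}$, so $G(a) > 0$ and $\bP[W = a \xi_{1}^{2}] = 0$.

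	\medskip\noindent\textbf{\textsf{Step 1: Evaluate the cap mass for $v \in \cS \cap L$.}}
	The function $G$ depends only on the eigenvalues of $C$, so we may compute in an eigenbasis whose first vector is $v$.
	Then $\ip{x}{v}^{2} = \lambda_{1} \xi_{1}^{2}$ and $\norm{x}^{2} = \lambda_{1} \xi_{1}^{2} + W$, and \eqref{eq:cap} becomes
	\begin{equation}
		\label{eq:leading}
		2 \capmass{v} = G(t \lambda_{1}) > 0 \quad \text{for all $v \in \cS \cap L$.}
	\end{equation}
	Hence the non-empty set $\cS \cap L$ lies in the support of $\nu_{C}$, and all caps of radius $\theta$ centred in it have the same mass.

	\medskip\noindent\textbf{\textsf{Step 2: Bound the cap mass for every $v \in \cS$.}}
	Almost surely, if $x$ satisfies the strict inequality in \eqref{eq:cap}, then so does $x_{d}$ for all large $d$.
	Fatou's lemma, Lemma~\ref{lem:quadratic}, and bounded convergence therefore give
	\begin{equation}
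		\label{eq:general}
		2 \capmass{v}
		\leq \liminf_{d \to \infty} \bP \Biggl[ \sum_{n=2}^{d} \lambda_{n} \xi_{n}^{2} < t \sigma_{v}^{2} \xi_{1}^{2} \Biggr]
		= G(t \sigma_{v}^{2}) .
	\end{equation}

	\medskip\noindent\textbf{\textsf{Step 3: Take the ratio.}}
	Divide \eqref{eq:general} by \eqref{eq:leading} and apply Lemma~\ref{lem:product} below with $a = t \sigma_{v}^{2}$ and $b = t \lambda_{1}$.
	This proves \eqref{eq:bound}.
	Every factor in \eqref{eq:bound} is at most $1$ and tends to $(\sigma_{v}^{2} / \lambda_{1})^{1/2}$ as $\theta \to 0$.
	Keeping only $N$ of the factors, we obtain
	\[
		\limsup_{\theta \to 0} \frac{\capmass{v}}{\capmass{\psi_{1}}} \leq \left( \frac{\sigma_{v}^{2}}{\lambda_{1}} \right)^{N/2}
		\quad \text{for every $N \geq 1$.}
	\]
	If $v \notin L$, then $\sigma_{v}^{2} < \lambda_{1}$, so the ratio tends to $0$.
	Together with Step~1, this shows that \eqref{eq:OM} satisfies Definition~\ref{def:OM}.
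\end{proof}

It remains to prove the comparison used in Step~3.

\begin{lemma}
	\label{lem:product}
	For $0 < a \leq b$, the function $G$ in \eqref{eq:G} satisfies
	\[
		G(a) \leq G(b) \prod_{n \geq 2} \left( \frac{1 + \lambda_{n} / b}{1 + \lambda_{n} / a} \right)^{1/2} .
	\]
\end{lemma}

\begin{proof}
	Write $(\xi_{1}, \xi_{0}) = (R \cos \varphi, R \sin \varphi)$ in polar coordinates and put $U \defeq \cos^{2} \varphi$.
	Then $R$, $U$, and $W$ are independent, $0 < U \leq 1$ almost surely, and $\bP[R^{2} > s] = e^{-s/2}$ for $s \geq 0$.
	Integrate first over $R$ and then over $\xi_{2}, \xi_{3}, \dots$, using $\bE [ e^{-s \xi_{n}^{2} / 2} ] = (1+s)^{-1/2}$ and bounded convergence:
	\begin{equation}
		\label{eq:Craig}
		G(a) = \bP \left[ R^{2} > \frac{W}{aU} \right]
		= \bE \left[ \exp \left( - \frac{W}{2aU} \right) \right]
		= \bE \Biggl[ \prod_{n \geq 2} \left( 1 + \frac{\lambda_{n}}{aU} \right)^{-1/2} \Biggr] .
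	\end{equation}
	The same formula holds for $G(b)$.
	The $n$th factor for $a$, divided by the $n$th factor for $b$, is
	\[
		\left( \frac{U + \lambda_{n} / b}{U + \lambda_{n} / a} \right)^{1/2}
		\leq \left( \frac{1 + \lambda_{n} / b}{1 + \lambda_{n} / a} \right)^{1/2} ,
	\]
	because $U \leq 1$ and $\lambda_{n} / b \leq \lambda_{n} / a$.
	Using this bound on each factor inside the last expectation in \eqref{eq:Craig} gives the claim.
\end{proof}

\begin{remark}
	\leavevmode
	\begin{enumerate}[label=(\alph*)]
		\item
		The integration over $R$ in \eqref{eq:Craig} is the formula of \citet{Craig1991} for the normal tail.
		Combining it with a Laplace transform is a well-established way to compute error probabilities in communication theory \citep{SimonAlouini2000}.
		Inequality \eqref{eq:general} is equivalent to equation~(3.9) of \citet{LST2026}; only its derivation differs.

		\item
		The bound \eqref{eq:bound} gives a rate of convergence.
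		Let $N(\theta)$ count the indices $n \geq 2$ with $\lambda_{n} / \lambda_{1} \geq \tan^{2} \theta$.
		Replacing $\tan^{2} \theta$ by $\lambda_{n} / \lambda_{1}$ in those factors, and discarding the others, can only increase the product.
		Thus
		\[
			\frac{\capmass{v}}{\capmass{\psi_{1}}} \leq \left( \frac{2 \sigma_{v}^{2}}{\lambda_{1} + \sigma_{v}^{2}} \right)^{N(\theta)/2} .
		\]
		For example, suppose that $\lambda_{n} \geq c n^{-p}$ for all $n$, with $c > 0$ and $p > 1$.
		Then for each $v \in \cS \setminus L$ there is a $\kappa > 0$ such that the ratio is at most $\exp(-\kappa \theta^{-2/p})$ for all small $\theta$.
	\end{enumerate}
\end{remark}

\section{Discussion}
\label{sec:discussion}

A Bayesian inverse problem with prior $\nu_{C}$ and potential $\Phi \colon \cS \to \bR$ has a posterior $\nu_{C}^{\Phi}$ whose density with respect to $\nu_{C}$ is proportional to $e^{-\Phi}$.
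Its MAP estimators are its modes, in one of the following senses \citep{Dashti2013,Ayanbayev2022}.

\begin{definition}
	Let $\mu$ be a Borel probability measure on $\cS$.
	A point $v \in \cS$ is a \emph{strong mode} if $\mu(B_{\cS}(v,\theta)) / \sup_{u \in \cS} \mu(B_{\cS}(u,\theta)) \to 1$ as $\theta \to 0$.
	It is a \emph{weak mode} if $\liminf_{\theta \to 0} \mu(B_{\cS}(v,\theta)) / \mu(B_{\cS}(u,\theta)) \geq 1$ for each $u$ in the support of $\mu$.
\end{definition}

Identifying strong modes takes estimates that are uniform in the centre of the cap, which an OM functional does not supply.
The bound \eqref{eq:bound} does supply them, so the simpler proof loses nothing in this application.

\begin{corollary}[{\citealp[Corollary~4.4]{LST2026}}]
	In the setting of Theorem~\ref{thm:main}, let $\Phi \colon \cS \to \bR$ be continuous and bounded below.
	Then the strong modes of $\nu_{C}^{\Phi}$, its weak modes, and the minimisers of $\Phi$ over $\cS \cap L$ form the same non-empty set.
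\end{corollary}

\begin{proof}
	Let $M$ be the maximum of $e^{-\Phi}$ on the compact set $E \defeq \cS \cap L$, and put
	\[
		m_{\theta}(v) \defeq \frac{1}{\capmass{\psi_{1}}} \int_{B_{\cS}(v,\theta)} e^{-\Phi} \, \rd \nu_{C} .
	\]
	Up to a factor independent of $v$, this is the posterior mass of the cap.
	By Theorem~\ref{thm:main} and continuity, as $\theta \to 0$ it tends to $e^{-\Phi(v)}$ for $v \in E$ and to $0$ for $v \notin E$.
	So every weak mode minimises $\Phi$ over $E$.
	Strong modes are weak modes, and every minimiser will be a strong mode once we show that $\limsup_{\theta \to 0} \sup_{v \in \cS} m_{\theta}(v) \leq M$.

	Given $\varepsilon > 0$, use compactness to choose $0 < \delta < \frac{\pi}{2}$ such that $e^{-\Phi} \leq M + \varepsilon$ within distance $2\delta$ of $E$.
	If $d_{\cS}(v,E) < \delta$ and $\theta < \delta$, then $m_{\theta}(v) \leq M + \varepsilon$, since the product in \eqref{eq:bound} is at most $1$.
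	If $d_{\cS}(v,E) \geq \delta$, then the projection of $v$ onto $L$ has norm at most $\cos \delta$, so
	\[
		\sigma_{v}^{2} \leq \lambda_{1} \cos^{2} \delta + \lambda_{1 + \dim L} \sin^{2} \delta < \lambda_{1} .
	\]
	The product in \eqref{eq:bound} therefore tends to $0$ uniformly over these $v$.
	So does $m_{\theta}(v)$, because $e^{-\Phi}$ is bounded.
	Letting $\varepsilon \to 0$ completes the proof.
\end{proof}

\section{Future work}
\label{sec:future}

The bound \eqref{eq:bound} depends on $v$ only through $\sigma_{v}^{2}$, and we do not claim that the rate it gives is sharp.
Finer information than \eqref{eq:eigenvalues} about the spectrum of $Q$ might allow one to compare small caps at two points that both lie outside $L$.
One may also ask for an equally short argument when the Gaussian vector is normalised in a Banach norm.
Caps are then no longer described by a quadratic form, so Lemma~\ref{lem:quadratic} would need a replacement.

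\end{document}
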